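\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib}
\usepackage[margin=22mm]{geometry}
\setlist[enumerate,1]{label=(\roman*)}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bone}{\bm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Polygon laws for multivariate maximal tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measures of maximal tail dependence look for the most likely lower hyperrectangle of a given volume. For $t$ and Gaussian copulas, its shape has so far been determined only in the bivariate case. This paper shows that, in every dimension, the shape is governed by the inequalities that hold between the sides of a polygon. For a non-singular elliptical copula with regularly varying radial tail of index $-\nu<0$, the direction $\bm b^\ast$ attaining the maximal tail concordance measure is unique. In dimension $d\ge3$, a positive vector with unit product is the direction of such a copula if and only if its components, raised to the power $1/\nu$, satisfy the strict polygon inequalities. For a non-singular Gaussian copula with non-negative correlations, not all zero, the negative logarithms of the sides of every most likely hyperrectangle satisfy the polygon inequalities, whatever its volume. This law is also sharp. If the correlation matrix is in addition irreducible, the path of maximal dependence is unique near the origin, and its exponents and tail order are given by the first principal component. For the bivariate $t$ copula, the diagonal is maximal at every level if and only if the correlation parameter is non-negative. An application to fitted sea-level models shows how a stress direction bounds the degrees of freedom of any $t$ copula that reproduces it.
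\end{abstract}

\section{Introduction}

Gaussian and $t$ copulas are among the most widely used dependence models in finance and insurance, so it matters where they place their joint tail mass. Both are radially symmetric, and we study their lower tails. For a $d$-dimensional copula $C$, the \emph{tail copula} is
\begin{align*}
\Lambda(\bm x;C)=\lim_{p\downarrow0}\frac{C(p\bm x)}{p},\quad \bm x\in(0,\infty)^d,
\end{align*}
whenever the limit exists. The \emph{tail dependence coefficient (TDC)}, which goes back to \citet{sibuya}, is its value $\lambda(C)=\Lambda(\bone_d;C)$ at $\bone_d=(1,\dots,1)$.

The diagonal need not be the place where joint extremes are most likely. \citet{fsz} therefore maximized a bivariate copula over lower rectangles of equal area and called the resulting curve a \emph{path of maximal dependence}. They listed its uniqueness and further properties as open problems. The corresponding notion for tail copulas is the \emph{maximal tail concordance measure (MTCM)}
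\begin{align}\label{eq:mtcm}
\lambda^\ast(C)=\max_{\bm b\in\mathcal B}\Lambda(\bm b;C),\qquad
\mathcal B=\Bigl\{\bm b\in(0,\infty)^d:\prod_{j=1}^db_j=1\Bigr\},
\end{align}
due to \citet{kkh} for $d=2$ and to \citet{khtb} for general $d$. A unique maximizer $\bm b^\ast$ is interpreted as a stress direction.

Two bivariate results are available for Gaussian and $t$ copulas. \citet{fksz} proved that the diagonal is the only path of maximal dependence of a Gaussian copula with positive correlation. \citet{khta} proved that $\bm b^\ast=(1,1)$ for $t$ copulas, so that their paths are asymptotically diagonal. For $d\ge3$, \citet{khtb} found $\bm b^\ast$ for survival Marshall--Olkin copulas and for classes of Archimax and nested Archimedean copulas; see also \citet{hp} for compound copulas. For trivariate $t$ copulas they observed numerically that the maximizer usually leaves the diagonal. This raises the questions of whether the stress direction of a $t$ copula is well defined, which directions can occur, and what remains of the two bivariate theorems in higher dimensions.

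The purpose of this paper is to answer these questions. Our main result, Theorem~\ref{thm:t}, states that the direction of a non-singular $t$ copula with $\nu$ degrees of freedom is unique and that, for $d\ge3$, it ranges exactly over those $\bm b\in\mathcal B$ with
\begin{align}\label{eq:law:t}
b_i^{1/\nu}<\sum_{j\ne i}b_j^{1/\nu},\quad i=1,\dots,d.
\end{align}
For a non-singular Gaussian copula with non-negative correlations, not all zero, Theorem~\ref{thm:gauss} states that every maximizer of $C(\bm u)$ for a given value of $\prod_ju_j\in(0,1)$ satisfies
\begin{align}\label{eq:law:gauss}
\log(1/u_i)\le\sum_{j\ne i}\log(1/u_j),\quad i=1,\dots,d.
\end{align}
Both statements say that certain numbers are the side lengths of a closed polygon. A closed polygon with only two sides is degenerate and has equal sides, which accounts for the two bivariate theorems. We also strengthen the second of these: for a bivariate $t$ copula with non-negative correlation parameter, the diagonal is exactly maximal at every level.

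Our methods relate to the literature on generalized concavity. The uniqueness statements for $t$ copulas rest on the inequalities of \citet{prekopa} and \citet{borell}. Similar arguments give convexity of chance constraints at extreme levels \citep{hs}, and \citet{siburg} uses log-concavity of a copula in logarithmic coordinates to bound tail order functions. Concavity alone does not locate the maximizer. For \eqref{eq:law:t} we prove, by reflections, an inequality between the facets of an orthant, which we have not found in the literature for $d\ge3$. For \eqref{eq:law:gauss} we use the inequality of \citet{ehrhard} to compare the problem with a bivariate one.

Section~\ref{sec:general} contains a uniqueness criterion and the facet inequality. Section~\ref{sec:t} treats $t$ copulas and other regularly varying elliptical copulas, and Section~\ref{sec:gauss} treats Gaussian copulas. Section~\ref{sec:appl} returns to the sea-level models examined by \citet{khtb}, and Section~\ref{sec:concl} concludes. The proofs are given in Appendix~\ref{sec:proofs}.

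\section{Uniqueness and location of maximal dependence}\label{sec:general}

We always take $d\ge2$, and $R=(r_{ij})$ always denotes a positive definite correlation matrix, with quadratic form $Q(\bm y)=\bm y^\top R^{-1}\bm y$. Products, powers, logarithms and inequalities of vectors are componentwise. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and survival function, and $f\simeq g$ if $f/g\to1$.

\begin{Definition}[Points of maximal dependence and polygonal vectors]
\leavevmode
\begin{enumerate}
\item For a copula $C$ and a level $p\in(0,1)$, let
\begin{align*}
\Pi^\ast(p)=\max\Bigl\{C(\bm u):\bm u\in(0,1]^d,\ \prod_{j=1}^du_j=p^d\Bigr\}.
\end{align*}
A maximizer is a \emph{point of maximal dependence} at level $p$. When it is unique, we write $\bm u^\ast(p)$ for it.
\item A vector $\bm w\in[0,\infty)^d$ is \emph{polygonal} if $w_i\le\sum_{j\ne i}w_j$ for every $i$, and \emph{strictly polygonal} if all these inequalities are strict.
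\end{enumerate}
\end{Definition}

A path of maximal dependence selects such a point at each level and tends to the origin as $p\downarrow0$. The polygonal vectors are the vectors of side lengths of closed, possibly degenerate, planar polygons.

\begin{Proposition}[Uniqueness of the maximizing direction]\label{prop:unique}
Suppose that $\Lambda(\bm x;C)=\E[\min_jx_jW_j]$ for a non-negative random vector $\bm W$, and that $S(\bm s)=\P(\bm W>e^{\bm s})$ is positive and strictly log-concave on $\R^d$. Then
\begin{align*}
\Lambda(\sqrt{\bm x\bm y};C)>\sqrt{\Lambda(\bm x;C)\Lambda(\bm y;C)}
\end{align*}
whenever $\bm x,\bm y\in(0,\infty)^d$ are not proportional. In particular, the maximizer in \eqref{eq:mtcm} is unique.
\end{Proposition}

Under this condition $\log\Lambda(\bm b;C)$ is strictly concave in $\log\bm b$ on $\mathcal B$, so every local maximum found numerically is the global one.

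\begin{Example}[Models with a unique direction]\label{ex:unique}
\leavevmode
\begin{enumerate}
\item Let $W_j=c_j(Z_j)_+^\nu$ with $c_j,\nu>0$, where $\bm Z$ has a positive log-concave density on $\R^d$. The survival function $\bar H$ of $\bm Z$ is log-concave \citep{prekopa} and strictly decreasing in each argument. We have $S(\bm s)=\bar H((e^{\bm s}/\bm c)^{1/\nu})$, which is strictly log-concave because the exponential function is strictly convex. By the lemma of \citet{breiman}, normal $\bm Z$ gives the $t$ copulas, and skew-normal $\bm Z$ gives the copulas of the non-singular skew-$t$ distributions of \citet{ac}.
\item Let $\log\bm W$ be non-singular normal with $\E[W_j]=1$. This gives the non-singular survival H\"usler--Reiss copulas. Here $\log S$ is concave and real analytic. If it were affine on a segment, it would be affine on a whole line. This is impossible, since $S$ decays faster than exponentially towards at least one end of each line. Hence Proposition~\ref{prop:unique} applies.
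\end{enumerate}
\end{Example}

To locate a maximizer, we have to compare the partial derivatives of a joint survival function. For an elliptical density these are, up to sign, integrals over the facets of an orthant. Let $F_j=\{\bm y\in[0,\infty)^d:y_j=0\}$ and, for a non-increasing $g:[0,\infty)\to[0,\infty]$, put
\begin{align}\label{eq:facet}
I_j(\bm a)=\int_{F_j}g\bigl(Q(\bm a+\bm y)\bigr)\dd\bm y_{-j},\quad\bm a\in\R^d,
\end{align}
where $\mathrm d\bm y_{-j}$ is $(d-1)$-dimensional Lebesgue measure.

\begin{Proposition}[Facet inequality]\label{prop:facet}
If $a_i=\min_ja_j$, then $I_i(\bm a)\le\sum_{j\ne i}I_j(\bm a)$. The inequality is strict if $g$ is strictly decreasing, $I_i(\bm a)<\infty$ and $a_i<a_j$ for all $j\ne i$.
\end{Proposition}

The correlations may have any signs. For $d=2$, the result is an instance of the Schur-concavity studied by \citet{mo}. For $\bm a=x\bone_d$ and a random vector $\bm X$ with density $g\circ Q$, it says that
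\begin{align*}
\P\bigl(X_i=\min\nolimits_jX_j\bigm|\min\nolimits_jX_j=x\bigr)\le1/2,\quad i=1,\dots,d.
\end{align*}

\section{Regularly varying elliptical copulas}\label{sec:t}

\subsection{The exact range of the maximizing direction}

Let $\bm X=\xi R^{1/2}\bm\Theta$, where $\bm\Theta$ is uniform on the unit sphere and $\xi>0$ is independent of $\bm\Theta$. If the survival function of $\xi$ is regularly varying with index $-\nu<0$, we call the copula $C$ of $\bm X$ an \emph{elliptical copula with tail index $\nu$}. The $t$ copula $C^t_{\nu,R}$ is the main example. It is known that
\begin{align}\label{eq:tail:t}
\Lambda(\bm x;C)=\frac{\E[\min_jx_j(Z_j)_+^\nu]}{\E[(Z_1)_+^\nu]},\quad\bm Z\sim\mathrm N(\bm0,R);
\end{align}
this follows from Breiman's lemma, see also \citet{njl} and \citet{opitz}. The tail copula is thus positive and depends only on $\nu$ and $R$.

\begin{Theorem}[Polygon law for regularly varying elliptical copulas]\label{thm:t}
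Let $\nu>0$.
\begin{enumerate}
\item Every elliptical copula with tail index $\nu$ has a unique maximizing direction $\bm b^\ast$.
\item The vector $(\bm b^\ast)^{1/\nu}$ is polygonal, and it is strictly polygonal if $d\ge3$.
\item Conversely, let $d\ge3$ and let $\bm b\in\mathcal B$ be such that $\bm b^{1/\nu}$ is strictly polygonal. Then $\bm b^\ast(C^t_{\nu,R})=\bm b$ for some positive definite correlation matrix $R$.
\end{enumerate}
\end{Theorem}

For $d=2$, Part~(ii) gives $\bm b^\ast=(1,1)$, as in \citet[Proposition~1]{khta}. For $d=3$ and $\nu=5$, the theorem identifies the region explored by simulation in \citet[Example~1]{khtb}: it consists of the $\bm b\in\mathcal B$ whose fifth roots are the sides of a non-degenerate triangle.

The direction also gives a sharp bound on how far the TDC falls short of the MTCM.

\begin{Corollary}[Gap between the TDC and the MTCM]\label{cor:gap}
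Every elliptical copula $C$ with tail index $\nu$ satisfies
\begin{align*}
\frac{\lambda^\ast(C)}{\lambda(C)}\ge\biggl\{\frac1d\sum_{j=1}^d(b_j^\ast)^{1/\nu}\biggr\}^{\nu}.
\end{align*}
For $d\ge3$, the right-hand side is the infimum of the left-hand side over all such copulas with direction $\bm b^\ast$. For fixed $d\ge3$ and $\nu$, the ratio is unbounded as $R$ varies.
\end{Corollary}

\subsection{Paths of maximal dependence of $t$ copulas}

We now pass from the tail copula to the copula itself.

\begin{Theorem}[$t$ copulas at finite levels]\label{thm:t:path}
Let $C=C^t_{\nu,R}$ with $\nu>0$.
\begin{enumerate}
\item There is $p_0>0$, depending on $\nu$ and $R$, such that the point of maximal dependence is unique for $p<p_0$. Moreover, $\bm u^\ast(p)/p\to\bm b^\ast$ as $p\downarrow0$.
\item Let $d=2$ and $\rho=r_{12}$. Then $(p,p)$ is a point of maximal dependence for every $p\in(0,1)$ if and only if $\rho\ge0$. If $\rho>0$, it is the only one.
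\end{enumerate}
\end{Theorem}

For $d=2$, the limit in Part~(i) is due to \citet{khta}. By symmetry, uniqueness implies that the bivariate path coincides with the diagonal near the origin even when $\rho<0$. Part~(ii) is the counterpart for $t$ copulas of the theorem of \citet{fksz}.

\section{Gaussian copulas}\label{sec:gauss}

The Gaussian copula $C^{\mathrm{Ga}}_R$ has a vanishing tail copula, so the MTCM says nothing about it. A polygon law nevertheless holds, now on the logarithmic scale and at every level.

\begin{Theorem}[Polygon law for Gaussian copulas]\label{thm:gauss}
Suppose that $R$ has non-negative entries and is not the identity matrix. For every $p\in(0,1)$, each point of maximal dependence $\bm u$ of $C^{\mathrm{Ga}}_R$ satisfies
\begin{align}\label{eq:gauss:strong}
u_i\ge C^{\mathrm{Ga}}_R(u_1,\dots,u_{i-1},1,u_{i+1},\dots,u_d)\ge\prod_{j\ne i}u_j,\quad i=1,\dots,d.
\end{align}
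In particular, $-\log\bm u$ is polygonal.
\end{Theorem}

At a point of maximal dependence, each marginal stress event is therefore at least as likely as the joint occurrence of all the others. For $d=2$ this forces $u_1=u_2$, which is the result of \citet{fksz}. The next theorem describes the path near the origin and shows that the polygon inequalities are the only restriction on its exponents.

\begin{Theorem}[Gaussian paths near the origin]\label{thm:gauss:path}
Suppose that the largest eigenvalue $\mu$ of $R$ is simple and has a unit eigenvector $\bm v\in(0,\infty)^d$. By the Perron--Frobenius theorem, this holds if $R$ is irreducible with non-negative entries. Let $C=C^{\mathrm{Ga}}_R$.
\begin{enumerate}
\item The point of maximal dependence is unique for all sufficiently small $p$, and
\begin{align*}
\gamma_j:=\lim_{p\downarrow0}\frac{\log u_j^\ast(p)}{\log p}=d\,v_j^2,\quad j=1,\dots,d.
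\end{align*}
\item As $p\downarrow0$,
\begin{align*}
\Pi^\ast(p)\simeq\frac{\mu^d}{\sqrt{\det R}}\biggl[\{4\pi d\log(1/p)\}^{d/2}\prod_{j=1}^dv_j\biggr]^{1/\mu-1}p^{d/\mu}.
\end{align*}
\item We have $\log C(p\bone_d)/\log p\to d/\mu$ if and only if all row sums of $R$ are equal.
\item As $R$ runs through the irreducible correlation matrices with non-negative entries, $\bm\gamma$ runs exactly through the polygonal vectors in $(0,\infty)^d$ with sum $d$.
\end{enumerate}
\end{Theorem}

The cruder bound $\Pi^\ast(p)\le p^{d/\mu}$ also follows from the Gaussian H\"older inequality of \citet{cdp}. The limiting form $v_j^2\le1/2$ of the polygon law is known for adjacency matrices of graphs \citep{pr}.

\citet{fksz} concluded that the diagonal indices of a positively correlated bivariate Gaussian copula are conservative. Part~(iii) shows that, in the setting of the theorem, this remains true of the tail order only when the row sums are equal.

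\begin{Example}[Role of the assumptions]
\leavevmode
\begin{enumerate}
\item Let $d=3$, $r_{12}=r_{13}=0.6$ and $r_{23}=-0.1$. The eigenvalues are $1.8$, $1.1$ and $0.1$, and $\bm v$ is proportional to $(3,2,2)$. Hence $\bm\gamma$ is proportional to $(9,4,4)$, which is not polygonal. The sign condition in Theorem~\ref{thm:gauss} cannot be omitted.
\item Let $d=4$ and $r_{12}=r_{34}=\rho>0$, and let the other correlations equal $\epsilon$. If $\epsilon=0$, then Theorems~\ref{thm:gauss} and~\ref{thm:gauss:path}, applied to the two pairs, give $C(p,p,p,p)/C(p^2,p^2,1,1)\to0$. For any fixed small $p$, the diagonal point is thus not maximal, and by continuity the same holds for small $\epsilon>0$. A unique maximizer would be diagonal by symmetry. Uniqueness can therefore fail at a given level even if all correlations are positive.
\end{enumerate}
\end{Example}

\section{Application to sea-level models}\label{sec:appl}

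Theorem~\ref{thm:t} turns a stress direction into a restriction on the tail index. Let $d\ge3$ and $\bm b\in\mathcal B$. If the largest component of $\bm b$ is tied, set $\nu_0(\bm b)=0$. Otherwise let $b_i$ be the largest component, and let $\nu_0(\bm b)$ be the solution $\nu$ of
\begin{align*}
\sum_{j\ne i}(b_j/b_i)^{1/\nu}=1.
\end{align*}
The left-hand side increases strictly from $0$ to $d-1$. Hence $\bm b$ is the direction of an elliptical copula with tail index $\nu$ if and only if $\nu>\nu_0(\bm b)$.

Table~\ref{tab:sea} gives $\nu_0$ for the directions that \citet[Table~2]{khtb} computed from five models of \citet{tawn} for annual sea-level maxima at three English sites. When $b_1=b_2<b_3$, we have $\nu_0(\bm b)=\log_2(b_3/b_1)$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Model&$\bm b^\ast$&$\nu_0(\bm b^\ast)$\\
\midrule
I-1&$(1.000,1.000,1.000)$&$0$\\
I-2&$(0.630,0.630,2.520)$&$2.00$\\
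I-3&$(1.337,1.337,0.559)$&$0$\\
II-1&$(0.948,0.948,1.113)$&$0.23$\\
II-2&$(0.956,0.956,1.095)$&$0.20$\\
\bottomrule
\end{tabular}
\caption{Stress directions and the tail index that an elliptical copula must exceed to reproduce them.}\label{tab:sea}
\end{table}

No $t$ copula with $\nu\le2$ has the direction of model I-2, whereas the direction of model I-3 occurs for every $\nu$. What restricts $\nu$ is a single dominant component, and a single small component causes no restriction. These statements concern the fitted directions only, and take no account of estimation error or of the value of $\lambda^\ast$.

\section{Conclusion}\label{sec:concl}

We proved that the direction of maximal tail dependence of a non-singular regularly varying elliptical copula is unique, and we determined its exact range. For Gaussian copulas with non-negative correlations, not all zero, we proved a sharp polygon law that holds at every level. The known bivariate diagonal results are the two-sided cases of these laws. It remains open whether the uniqueness in Theorem~\ref{thm:t:path}~(i) holds below a level that does not depend on $R$. The joint range of $\lambda^\ast$ and $\bm b^\ast$ over $t$ copulas is also unknown.

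\appendix

\section{Proofs}\label{sec:proofs}

We use the following forms of four classical results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:borell} \citep{borell} Let $f$ be positive on $O=\R^d$ or $O=(0,\infty)^d$, with $f^{-1/(\nu+d)}$ convex for some $\nu>0$. If the integrals are finite, then $\bm a\mapsto\{\int_{\bm y>\bm a}f(\bm y)\dd\bm y\}^{-1/\nu}$ is convex on $O$.
\item\label{f:ehrhard} \citep{ehrhard} For a non-singular normal vector $\bm V$, the map $\bm a\mapsto\Phi^{-1}(\P(\bm V>\bm a))$ is concave.
\item\label{f:plackett} \citep{plackett} For a standard bivariate normal vector with correlation $\rho$ and density $\phi_\rho$, we have $(\partial/\partial\rho)\P(Z_1>a_1,Z_2>a_2)=\phi_\rho(a_1,a_2)$.
\item\label{f:slepian} \citep{slepian} If $R$ has non-negative entries, then $C^{\mathrm{Ga}}_R(\bm u)\ge\prod_ju_j$.
\end{enumerate}

\subsection{Proposition~\ref{prop:unique}}

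\begin{proof}[Proof of Proposition~\ref{prop:unique}]
We follow the usual transport proof of the one-dimensional Pr\'ekopa--Leindler inequality. The function $f_{\bm x}(r)=e^rS(r\bone_d-\log\bm x)$ is positive and continuous, and $\Lambda(\bm x)=\int_\R f_{\bm x}$. If $\bm x$ and $\bm y$ are not proportional, then $r\bone_d-\log\bm x\ne r'\bone_d-\log\bm y$ for all $r,r'$. Hence
\begin{align*}
f_{\sqrt{\bm x\bm y}}\Bigl(\frac{r+r'}2\Bigr)>\sqrt{f_{\bm x}(r)f_{\bm y}(r')}.
\end{align*}
Let $k_{\bm x}:(0,1)\to\R$ be the quantile function of the density $f_{\bm x}/\Lambda(\bm x)$, so that $f_{\bm x}(k_{\bm x})k_{\bm x}'=\Lambda(\bm x)$. Then
\begin{align*}
\Lambda(\sqrt{\bm x\bm y})=\int_0^1f_{\sqrt{\bm x\bm y}}\Bigl(\frac{k_{\bm x}+k_{\bm y}}2\Bigr)\frac{k'_{\bm x}+k'_{\bm y}}2
>\int_0^1\sqrt{f_{\bm x}(k_{\bm x})f_{\bm y}(k_{\bm y})k'_{\bm x}k'_{\bm y}}=\sqrt{\Lambda(\bm x)\Lambda(\bm y)}.
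\end{align*}
A maximizer exists because $\Lambda$ is continuous and $\Lambda(\bm b)\le\min_jb_j$. Distinct points of $\mathcal B$ are not proportional and their geometric mean lies in $\mathcal B$, so there is only one.
\end{proof}

\subsection{Proposition~\ref{prop:facet}}

\begin{proof}[Proof of Proposition~\ref{prop:facet}]
Take $i=1$. We cut $F_1$ into $d-1$ pieces and reflect each piece into one of the other facets. With $\bm e_1,\dots,\bm e_d$ the standard basis, define for $j\ge2$
\begin{align*}
\tau_j(\bm y)=\frac{y_j-y_1}{1-r_{1j}},\qquad T_j\bm y=\bm y-\tau_j(\bm y)R(\bm e_j-\bm e_1).
\end{align*}
Since $(\bm e_j-\bm e_1)^\top R(\bm e_j-\bm e_1)=2(1-r_{1j})$, the linear map $T_j$ has determinant $-1$. Moreover, $(T_j\bm y)_j=y_1$. Thus $T_j$ maps $\{y_1=0\}$ onto $\{y_j=0\}$, and it maps a prism of unit height over a subset of the first hyperplane to a prism of unit height over the image. Consequently it preserves $(d-1)$-dimensional Lebesgue measure between these hyperplanes. Writing $\tau=\tau_j(\bm y)$ and expanding the quadratic form, we obtain
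\begin{align}\label{eq:reflect}
Q(\bm a+T_j\bm y)&=Q(\bm a+\bm y)-2\tau(a_j-a_1+y_j-y_1)+2\tau^2(1-r_{1j})\notag\\
&=Q(\bm a+\bm y)-2\tau(a_j-a_1).
\end{align}

Let $E_j$ be the set of $\bm y\in F_1$ for which $j$ is the first index minimizing $\tau_k(\bm y)$ over $k\ge2$. The sets $E_2,\dots,E_d$ partition $F_1$. For $\bm y\in E_j$ we have $\tau\ge0$ and $y_k\ge\tau(1-r_{1k})$ for all $k=1,\dots,d$. Therefore
\begin{align*}
(T_j\bm y)_k=y_k-\tau(r_{jk}-r_{1k})\ge\tau(1-r_{jk})\ge0,
\end{align*}
so that $T_jE_j\subseteq F_j$. By \eqref{eq:reflect} and the monotonicity of $g$,
\begin{align*}
I_1(\bm a)=\sum_{j\ge2}\int_{E_j}g(Q(\bm a+\bm y))\dd\bm y_{-1}
\le\sum_{j\ge2}\int_{E_j}g(Q(\bm a+T_j\bm y))\dd\bm y_{-1}\le\sum_{j\ge2}I_j(\bm a).
\end{align*}
Under the additional assumptions the first inequality is strict, because $\tau>0$ almost everywhere on $F_1$.
\end{proof}

\subsection{Theorem~\ref{thm:t}}

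For $\bm a\in(0,\infty)^d$ and $\bm Z\sim\mathrm N(\bm0,R)$ with density $\phi_R$, we have
\begin{align*}
\E\bigl[\min\nolimits_j(Z_j/a_j)_+^\nu\bigr]=\int_0^\infty\nu r^{\nu-1}\P(\bm Z>r\bm a)\dd r
=\int_{\bm y>\bm a}\int_0^\infty\nu r^{\nu+d-1}\phi_R(r\bm y)\dd r\dd\bm y.
\end{align*}
By \eqref{eq:tail:t}, $\Lambda(\bm a^{-\nu};C)$ is therefore a positive constant multiple of
\begin{align*}
G(\bm a)=\int_{\bm y>\bm a}Q(\bm y)^{-(\nu+d)/2}\dd\bm y,
\end{align*}
which is homogeneous of degree $-\nu$. As $Q$ is positive definite, the integrals \eqref{eq:facet} with $g(s)=s^{-(\nu+d)/2}$ are positive, finite and continuous on $(0,\infty)^d$. Hence $G$ is continuously differentiable with $\partial_jG=-I_j$.

\begin{proof}[Proof of Theorem~\ref{thm:t}]
(i) Combine \eqref{eq:tail:t}, Example~\ref{ex:unique}~(i) and Proposition~\ref{prop:unique}.

\medskip\noindent
(ii) Put $\bm w=(\bm b^\ast)^{1/\nu}$ and $\bm a^\ast=1/\bm w$. Then $\bm a^\ast$ maximizes $G$ on $\mathcal B$, so $a_j^\ast I_j(\bm a^\ast)$ does not depend on $j$ by the Lagrange condition. Thus $I_j(\bm a^\ast)=cw_j$ for some $c>0$. A largest component $w_i$ corresponds to a smallest $a_i^\ast$, and Proposition~\ref{prop:facet} gives $w_i\le\sum_{j\ne i}w_j$. Hence $\bm w$ is polygonal. If $d\ge3$, equality would imply $w_i>w_j$ for all $j\ne i$, and would then contradict the strict form of Proposition~\ref{prop:facet}.

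\medskip\noindent
(iii) Put $\bm w^0=\bm b^{1/\nu}\in\mathcal B$. We approximate $\bm w^0$ by means of nearly singular correlation matrices built from closed polygons, and then remove the error by a fixed point argument.

\emph{Step 1: polygons of full rank.} Let $\mathcal K$ be the convex cone of positive semidefinite $d\times d$ matrices $\Gamma$ with $\Gamma\bone_d=\bm0$. Its relative interior $\mathcal K^\circ$ consists of its elements of rank $d-1$. If $\bm w$ is polygonal, the Gram matrix of the side vectors of a closed polygon with side lengths $\bm w$ belongs to $\mathcal K$ and has diagonal $\bm w^2$. Strict polygonality is an open condition, so $(\bm w^0)^2$ is an interior point of $\diag(\mathcal K)\subseteq\R^d$.

A linear map carries the relative interior of a convex set onto the relative interior of its image \citep[Theorem~6.6]{rock}. Hence some $\Gamma^0\in\mathcal K^\circ$ has diagonal $(\bm w^0)^2$. Also, $\diag$ maps the linear span of $\mathcal K$ onto $\R^d$ and thus has a linear right inverse $\mathcal L$ with values in that span. Choose $\delta>0$ so small that
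\begin{align*}
\Gamma(\bm w)=\Gamma^0+\mathcal L\bigl(\bm w^2-(\bm w^0)^2\bigr)\in\mathcal K^\circ
\quad\text{for all }\bm w\in D=\{\bm w\in\mathcal B:\|\log\bm w-\log\bm w^0\|\le\delta\}.
\end{align*}
The matrix $\Gamma(\bm w)$ has diagonal $\bm w^2$. By compactness, its positive eigenvalues are bounded below by some $c_0>0$ on $D$.

\emph{Step 2: approximation.} For $\bm w\in D$ and $\epsilon>0$, the matrix $\Sigma=\Gamma(\bm w)+\epsilon\bone_d\bone_d^\top$ is positive definite. Let $R$ be its correlation matrix, $\sigma_j=(w_j^2+\epsilon)^{1/2}$ and $\bar\sigma=(\prod_j\sigma_j)^{1/d}$. Define $\bm\omega_\epsilon(\bm w)=\bm b^\ast(C^t_{\nu,R})^{1/\nu}\in\mathcal B$. The substitution $\bm z=\bm\sigma\bm y$ shows that $G(\bm a)$ is a constant multiple of $\tilde G(\bm\sigma\bm a)$, where
\begin{align*}
\tilde G(\bm\alpha)=\int_{\bm z>\bm\alpha}\bigl(\epsilon d^2\bm z^\top\Sigma^{-1}\bm z\bigr)^{-(\nu+d)/2}\dd\bm z.
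\end{align*}
By homogeneity, $\bm\alpha^\ast=\bm\sigma/\{\bar\sigma\bm\omega_\epsilon(\bm w)\}$ maximizes $\tilde G$ on $\mathcal B$.

In terms of the Moore--Penrose inverse, $\Sigma^{-1}=\Gamma(\bm w)^++\bone_d\bone_d^\top/(\epsilon d^2)$. With $\kappa=1+\epsilon d^2/c_0$, it follows that
\begin{align*}
(\bone_d^\top\bm z)^2\le\epsilon d^2\bm z^\top\Sigma^{-1}\bm z\le\kappa(\bone_d^\top\bm z)^2,\quad\bm z\in[0,\infty)^d.
\end{align*}
Integrating, with $c_1=1/\{\nu(\nu+1)\cdots(\nu+d-1)\}$, we get
\begin{align}\label{eq:sandwich}
\kappa^{-(\nu+d)/2}c_1(\bone_d^\top\bm\alpha)^{-\nu}\le\tilde G(\bm\alpha)\le c_1(\bone_d^\top\bm\alpha)^{-\nu}.
\end{align}
Hence $\tilde G(\bm\alpha^\ast)\ge\tilde G(\bone_d)$ implies $\bone_d^\top\bm\alpha^\ast/d\le\kappa^{(\nu+d)/(2\nu)}$. By the arithmetic--geometric mean inequality, the compact sets $\{\bm\alpha\in\mathcal B:\bone_d^\top\bm\alpha/d\le s\}$ shrink to $\{\bone_d\}$ as $s\downarrow1$. Therefore $\bm\alpha^\ast\to\bone_d$ and $\bm\omega_\epsilon(\bm w)\to\bm w$ as $\epsilon\downarrow0$, uniformly on $D$.

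\emph{Step 3: exact attainment.} Fix $\epsilon$ so small that $\|\log\bm\omega_\epsilon(\bm w)-\log\bm w\|\le\delta$ on $D$. The function $\tilde G$ is jointly continuous in $(\bm w,\bm\alpha)$, and its maximizer on $\mathcal B$ is unique and stays in a compact set. Hence $\bm\omega_\epsilon$ is continuous. The continuous map $\bm w\mapsto\bm w^0\bm w/\bm\omega_\epsilon(\bm w)$ sends $D$ into itself, and $D$ is a closed ball in logarithmic coordinates. By Brouwer's theorem it has a fixed point $\bm w_\epsilon$. This point satisfies $\bm\omega_\epsilon(\bm w_\epsilon)=\bm w^0$, as required.
\end{proof}

\subsection{Corollary~\ref{cor:gap}}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Since $\sqrt Q$ is convex, \ref{f:borell} shows that the $1$-homogeneous function $N=G^{-1/\nu}$ is convex. The Lagrange condition and Euler's identity give $\partial_jN(\bm a^\ast)=N(\bm a^\ast)/(da_j^\ast)$. Thus
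\begin{align*}
N(\bone_d)\ge\bone_d^\top\nabla N(\bm a^\ast)=N(\bm a^\ast)\,\frac1d\sum_{j=1}^d(b_j^\ast)^{1/\nu},
\end{align*}
and the bound follows from $\lambda^\ast/\lambda=\{N(\bone_d)/N(\bm a^\ast)\}^\nu$.

The copulas constructed in Step~3 have direction $\bm b$, and $\bm w_\epsilon\to\bm w^0$ as $\epsilon\downarrow0$. By \eqref{eq:sandwich}, their ratios $\lambda^\ast/\lambda=\tilde G(\bm\alpha^\ast)/\tilde G(\bm\sigma/\bar\sigma)$ tend to $(\bone_d^\top\bm w^0/d)^\nu$, so the bound is the infimum. For the last claim, take the strictly polygonal vector $\bm w^0=(s,\dots,s,s^{1-d})$ with $s\ge1$ and let $s\to\infty$.
\end{proof}

\subsection{Theorem~\ref{thm:t:path}}

Let $\bm X=\bm Z/\chi$, where $\bm Z\sim\mathrm N(\bm0,R)$, $\chi>0$, and $\chi^2$ is an independent chi-squared variable with $\nu$ degrees of freedom. The density of $\bm X$ is proportional to $(1+Q)^{-(\nu+d)/2}$. Let $f$ and $\bar F$ be the marginal density and survival function. Then $C(\bm u)=\P(\bm X>\bm a)$ with $a_j=\bar F^{-1}(u_j)$.

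\begin{proof}[Proof of Theorem~\ref{thm:t:path}]
(i) Let $c=\lambda(C)/2>0$. For small $p$, every maximizer satisfies $\min_ju_j\ge C(\bm u)\ge C(p\bone_d)\ge cp$, and hence $\bm u/p\in[c,c^{1-d}]^d$. In particular, $u_j<\bar F(1)$ for all $j$ once $p$ is small enough.

The density $f(x)\propto(1+x^2)^{-(\nu+1)/2}$ is strictly log-convex on $(1,\infty)$. Therefore $\bar F(x)/f(x)=\int_0^\infty f(x+y)/f(x)\dd y$ is strictly increasing there. The decreasing function $a(s)=\bar F^{-1}(e^s)$ has derivative $-\bar F(a(s))/f(a(s))$, so it is strictly convex for $e^s<\bar F(1)$. If $\bm u\ne\bm u'$ were two maximizers, with thresholds $\bm a$ and $\bm a'$, then strict convexity and \ref{f:borell} would give
\begin{align*}
C(\sqrt{\bm u\bm u'})>\P\bigl(\bm X>(\bm a+\bm a')/2\bigr)\ge\Pi^\ast(p),
\end{align*}
a contradiction. Finally, copulas are Lipschitz, so $C(p\,\cdot)/p\to\Lambda$ uniformly on $[c,c^{1-d}]^d$. Every limit point of $\bm u^\ast(p)/p$ thus maximizes $\Lambda$ on $\mathcal B$ and equals $\bm b^\ast$.

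\medskip\noindent
(ii) Write $C_\rho$ for the copula. If $\rho<0$, then $C_\rho(1/2,1/2)<1/4=C_\rho(1/4,1)$, so the condition $\rho\ge0$ is necessary. Now fix $0<u<v\le1$, and put $p=\sqrt{uv}$ and $\Delta(\rho)=C_\rho(p,p)-C_\rho(u,v)$. We must show that $\Delta(0)\ge0$ and that $\Delta(\rho)>0$ for $\rho>0$.

\emph{Step 1: it suffices to prove $\Delta(0)\ge0$.} Conditioning on $\chi$ and using \ref{f:plackett}, we have
\begin{gather*}
\frac{\partial}{\partial\rho}\P(X_1>a_1,X_2>a_2)=\frac{\{1+Q(a_1,a_2)\}^{-\nu/2}}{2\pi\sqrt{1-\rho^2}},\\
Q(a_1,a_2)=\frac{(a_1+a_2)^2}{2(1+\rho)}+\frac{(a_1-a_2)^2}{2(1-\rho)}.
\end{gather*}
If $v=1$, then $\Delta$ is strictly increasing. Otherwise let $a_1,a_2,a$ be the thresholds of $u,v,p$. Then $\Delta'(\rho)$ has the sign of
\begin{align*}
(a_1+a_2)^2-4a^2+(a_1-a_2)^2\,\frac{1+\rho}{1-\rho},
\end{align*}
which is strictly increasing in $\rho$. Moreover, $\lim_{\rho\downarrow-1}\Delta(\rho)=(2p-1)_+-(u+v-1)_+\le0$. If $\Delta(0)\ge0$, then $\Delta'\ge0$ somewhere in $(-1,0)$, and hence $\Delta'>0$ on $[0,1)$.

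\emph{Step 2: reduction to two inequalities.} Put $K(u,v)=C_0(u,v)-uv$. This is the covariance of $\bar\Phi(a_1\chi)$ and $\bar\Phi(a_2\chi)$, and $\Delta(0)=K(p,p)-K(u,v)$. If $v=1$ or $u\le1/2\le v$, these two functions of $\chi$ are monotone in opposite directions or one is constant. Then $K(u,v)\le0\le K(p,p)$.

In the remaining cases we move from $(u,v)$ to $(p,p)$ along $(ue^s,ve^{-s})$. It is enough to show that
\begin{align}\label{eq:K}
u\,\partial_1K(u,v)\ge v\,\partial_2K(u,v)\quad\text{if }0<u<v<1/2\text{ or }1/2<u<v<1.
\end{align}
For $0<u<v<1/2$ write $q_j=\partial_jC_0(u,v)$ and $k_j=\partial_jK(u,v)$, so that $k_1=q_1-v$ and $k_2=q_2-u$. We show below that
\begin{align}\label{eq:AB}
uq_1\ge vq_2\qquad\text{and}\qquad(\tfrac12-u)(\tfrac12-q_1)\le(\tfrac12-v)(\tfrac12-q_2).
\end{align}
These inequalities read $uk_1\ge vk_2$ and $(\frac12-u)k_1\ge(\frac12-v)k_2$. The first is \eqref{eq:K} below $1/2$. Adding twice the second to the first gives $(1-u)k_1\ge(1-v)k_2$. Since $K(u,v)=K(1-v,1-u)$, this is \eqref{eq:K} at the point $(1-v,1-u)$.

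\emph{Step 3: proof of \eqref{eq:AB}.} Let $\rho=0$, $u=\bar F(\alpha)$ and $v=\bar F(\beta)$ with $\alpha>\beta>0$. Put $r_0=(\alpha^2+\beta^2)^{1/2}$ and $m=m(r)=\{(1+r^2)/(1+r_0^2)\}^{1/2}$, where $r=\|\bm X\|$. The density shows that $X_1$ and $X_2/(1+X_1^2)^{1/2}$ are independent. The latter exceeds $\beta/(1+\alpha^2)^{1/2}$ exactly when $X_2>\beta m$. Using also exchangeability, we obtain
\begin{align*}
uq_1&=\P(X_1>\alpha,\,X_2>\beta m),&(\tfrac12-u)(\tfrac12-q_1)&=\P(\bm X\in\Omega_1),\\
vq_2&=\P(X_1>\beta,\,X_2>\alpha m),&(\tfrac12-v)(\tfrac12-q_2)&=\P(\bm X\in\Omega_2),
\end{align*}
where $\Omega_1=\{0<x_1<\alpha,\,0<x_2<\beta m(\|\bm x\|)\}$ and $\Omega_2$ is defined by interchanging $\alpha$ and $\beta$. Let $A(x)=\arcsin(\min\{x,1\})$ and
\begin{align*}
\theta_1(r)=A(\alpha/r)+A(\beta m/r)-\pi/2,\qquad\theta_2(r)=A(\beta/r)+A(\alpha m/r)-\pi/2.
\end{align*}
On the circle of radius $r$, the two events on the left occupy the angles $(-\theta_1)_+$ and $(-\theta_2)_+$, and $\Omega_j$ occupies the angle $(\theta_j)_+$. The sign of $\theta_1$ is that of $\alpha^2+\beta^2m^2-r^2$, which is the sign of $r_0-r$. The same holds for $\theta_2$.

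For $r>r_0$ we have $m>1$ and $\alpha m<r$. Since $x\mapsto\arcsin(mx)-\arcsin x$ increases on $[0,1/m]$, it follows that $\theta_1\le\theta_2$. As $\bm X$ is spherical, this proves the first inequality in \eqref{eq:AB}.

For $r<r_0$ we have $m<1$. Consider
\begin{align*}
\theta_2-\theta_1=\{A(\beta/r)-A(\beta m/r)\}-\{A(\alpha/r)-A(\alpha m/r)\}.
\end{align*}
This is non-negative for $r\le\beta$. The function $\arcsin x-\arcsin(mx)$ increases in $x\in[0,1]$ and decreases in $m\in(0,1)$. Hence $\theta_2-\theta_1\le0$ on $[\alpha,r_0)$. On $[\beta,\alpha]$ the first bracket decreases in $r$, while the second equals $\pi/2-A(\alpha m/r)$ and is non-decreasing because $m/r$ decreases. There is thus $r_1\in[\beta,\alpha]$ with $\theta_2\ge\theta_1$ on $(0,r_1)$ and $\theta_2\le\theta_1$ on $(r_1,r_0)$. The density of $\bm X$ is a decreasing function $f_0$ of $r$, so
\begin{align*}
\P(\bm X\in\Omega_2)-\P(\bm X\in\Omega_1)=\int_0^{r_0}(\theta_2-\theta_1)f_0(r)r\dd r\ge f_0(r_1)(|\Omega_2|-|\Omega_1|),
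\end{align*}
where $|\cdot|$ denotes area. Finally,
\begin{align*}
|\Omega_1|=\alpha\beta\int_0^1\Bigl(\frac{1+\alpha^2s^2}{1+\alpha^2}\Bigr)^{1/2}\dd s
\le\alpha\beta\int_0^1\Bigl(\frac{1+\beta^2s^2}{1+\beta^2}\Bigr)^{1/2}\dd s=|\Omega_2|.
\end{align*}
This proves the second inequality in \eqref{eq:AB}.
\end{proof}

\subsection{Theorem~\ref{thm:gauss}}

We need a one-dimensional inequality. Its affine case is essentially the theorem of \citet{fksz}, for which we include a short proof.

\begin{Lemma}\label{lem:one}
Let $q=\Phi\circ\psi$, where $\psi:\R\to\R$ is concave and continuously differentiable with $\psi'>0$. If $a\in\R$ satisfies $\int_\R q\phi>\bar\Phi(a)$, then
\begin{align}\label{eq:lemma}
\frac{\int_a^\infty q'\phi}{\int_\R q'\phi}\int_\R q\phi<\bar\Phi(a)q(a).
\end{align}
\end{Lemma}

\begin{proof}
First let $\psi$ be affine, say $\psi(x)=(\rho x-c)/\sqrt{1-\rho^2}$ with $\rho\in(0,1)$. Then $\int_\R q\phi=\bar\Phi(c)$, so $c<a$, and $q'(x)\phi(x)=\rho\phi_\rho(x,c)$. The claim becomes
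\begin{align*}
D(\rho):=\bar\Phi(a)\Phi\Bigl(\frac{\rho a-c}{\sqrt{1-\rho^2}}\Bigr)-\bar\Phi(c)\Phi\Bigl(\frac{\rho c-a}{\sqrt{1-\rho^2}}\Bigr)>0.
\end{align*}
We have $D(0)=0$ and, with $M=\bar\Phi/\phi$,
\begin{align*}
D'(\rho)=\frac{\phi_\rho(a,c)}{1-\rho^2}\bigl\{M(a)(a-\rho c)-M(c)(c-\rho a)\bigr\}.
\end{align*}
The expression in braces is affine in $\rho$. At $\rho=1$ it equals $(a-c)\{M(a)+M(c)\}>0$. At $\rho=0$ it equals $M'(a)-M'(c)$, since $M'(x)=xM(x)-1$. This is positive because $M(x)=\int_0^\infty e^{-xy-y^2/2}\dd y$ is strictly convex. Hence $D(\rho)>0$.

For general $\psi$ and $s>0$, put $\psi_s(x)=\psi(a)+s(x-a)$, $q_s=\Phi\circ\psi_s$ and $\delta_s=q_s-q$. We claim that some $s>0$ satisfies
\begin{align}\label{eq:three}
\int_\R\delta_s\phi\ge0,\qquad\int_a^\infty x\delta_s(x)\phi(x)\dd x\ge0,\qquad\int_{-\infty}^ax\delta_s(x)\phi(x)\dd x\le0.
\end{align}
As $\delta_s(a)=0$, integration by parts identifies the last two integrals with $\int_a^\infty\delta_s'\phi$ and $\int_{-\infty}^a\delta_s'\phi$. Replacing $q$ by $q_s$ then preserves the hypothesis, does not decrease the left-hand side of \eqref{eq:lemma}, and leaves the right-hand side unchanged. The lemma thus follows from \eqref{eq:three} and the affine case.

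Let $s_0=\psi'(a)$. By concavity, $\delta_{s_0}\ge0$ on $\R$. For every $s$, the set $\{\delta_s\le0\}$ is an interval containing $a$, because $\psi_s-\psi$ is convex.

Suppose that $a\ge0$. The integral $\int_{-\infty}^a\delta_s\phi$ is continuous in $s$, non-negative at $s_0$ and negative for large $s$. Choose $s\ge s_0$ at which it vanishes. There is then $x_0\le a$ with $(x-x_0)\delta_s(x)\le0$ for all $x<a$, which gives the third inequality in \eqref{eq:three}. The first two hold because $x\ge0$ and $\delta_s\ge\delta_{s_0}\ge0$ on $(a,\infty)$.

Suppose that $a<0$. The integral $\int_a^\infty\delta_s\phi$ is non-negative at $s_0$ and negative for $s$ near $0$. Choose $s\in(0,s_0]$ at which it vanishes. There is then $x_0\ge a$ with $(x-x_0)\delta_s(x)\ge0$ for all $x>a$, which gives the second inequality. The other two hold because $x<0$ and $\delta_s\ge\delta_{s_0}\ge0$ on $(-\infty,a)$.
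\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $C=C^{\mathrm{Ga}}_R$. The second inequality in \eqref{eq:gauss:strong} is \ref{f:slepian}, and the first is trivial if $u_i=1$.

Some $r_{jk}$ with $j\ne k$ is positive. Giving these two coordinates the value $p^{d/2}$ and the others the value $1$, we see from \ref{f:plackett} that $C(\bm u)=\Pi^\ast(p)>p^d$. Hence the coordinates with $u_j<1$ include a positively correlated pair. Passing to the corresponding margin, we may assume that all $u_j<1$ and that $R$ is still not the identity. The Lagrange condition gives
\begin{align}\label{eq:balance}
u_1\partial_1C(\bm u)=\dots=u_d\partial_dC(\bm u).
\end{align}

Let $\bm Z\sim\mathrm N(\bm0,R)$, $a_j=\bar\Phi^{-1}(u_j)$ and
\begin{align*}
q_j(x)=\P(Z_k>a_k,\ k\ne j\mid Z_j=x)=\P(Z_k-r_{jk}Z_j>a_k-r_{jk}x,\ k\ne j).
\end{align*}
The function $q_j$ is constant if $r_{jk}=0$ for all $k\ne j$, and $q_j'>0$ otherwise. Therefore
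\begin{align}\label{eq:elastic}
u_j\partial_jC(\bm u)=\bar\Phi(a_j)q_j(a_j)\le\int_{a_j}^\infty q_j\phi=C(\bm u),
\end{align}
with equality exactly when $q_j$ is constant. The same bound holds for every margin of $C$. It is strict for some $j$, and hence for all $j$ by \eqref{eq:balance}.

It now suffices to treat $i=1$. Put $q=q_1$. Then $q'>0$, and $\Phi^{-1}\circ q$ is concave by \ref{f:ehrhard}. Let $C_{-1}=C(1,u_2,\dots,u_d)=\int_\R q\phi$, $h_j=\phi(a_j)/u_j$ and $\eta=\sum_{j\ge2}r_{1j}h_j$. We have $q'=-\sum_{j\ge2}r_{1j}\,\partial q/\partial a_j$ and $-\partial/\partial a_j=h_ju_j\,\partial/\partial u_j$. The derivatives of $q$ are bounded, so we may differentiate under the integral sign. Using \eqref{eq:balance} in the first line and \eqref{eq:elastic} for the margin $C_{-1}$ in the second, we obtain
\begin{align*}
\int_{a_1}^\infty q'\phi&=\sum_{j\ge2}r_{1j}h_j\,u_j\partial_jC(\bm u)=\eta\,\bar\Phi(a_1)q(a_1),\\
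\int_\R q'\phi&=\sum_{j\ge2}r_{1j}h_j\,u_j\partial_jC_{-1}\le\eta\,C_{-1}.
\end{align*}
Thus \eqref{eq:lemma} fails at $a=a_1$. By Lemma~\ref{lem:one}, we must have $C_{-1}\le\bar\Phi(a_1)=u_1$.
\end{proof}

\subsection{Theorem~\ref{thm:gauss:path}}

We start from the multivariate Mills ratio; compare \citet{savage}. With $\bm\theta=R^{-1}\bm a$,
\begin{align*}
\bar H(\bm a):=\P(\bm Z>\bm a)=\phi_R(\bm a)\Psi(\bm\theta),\qquad\Psi(\bm\theta)=\int_{\bm y>\bm0}e^{-\bm\theta^\top\bm y-Q(\bm y)/2}\dd\bm y.
\end{align*}
Let $\min_j\theta_j\to\infty$. Substituting $\bm y=\bm z/\bm\theta$ and using dominated convergence, we see that $\Psi(\bm\theta)\prod_j\theta_j\to1$. In the same way, the first and second moments of the probability density proportional to the integrand tend to $0$. Hence
\begin{align}\label{eq:mills}
\bar H(\bm a)\simeq\frac{\phi_R(\bm a)}{\prod_j\theta_j},\qquad\nabla\log\bar H(\bm a)=-\bm\theta+o(1),\qquad\nabla^2\log\bar H(\bm a)=-R^{-1}+o(1).
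\end{align}
We also use that $-\log\bar\Phi(x)=x_+^2/2+O(\log(2+x_+))$ uniformly on $[-\infty,\infty)$, and that $h=\phi/\bar\Phi$ satisfies $h(x)/x\to1$ and $h'(x)\to1$ as $x\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss:path}]
(i) and (ii). Put $L=\log(1/p)$ and $B=(4\pi dL)^{d/2}\prod_jv_j$. Consider thresholds $\bm a=\bm a(p)$ with
\begin{align}\label{eq:near}
\prod_{j=1}^d\bar\Phi(a_j)=p^d\qquad\text{and}\qquad\bm a/\sqrt{2dL}\to\bm v.
\end{align}
Then $\theta_j\simeq a_j/\mu$ and $p^d\simeq e^{-\|\bm a\|^2/2}/B$, so \eqref{eq:mills} gives
\begin{align}\label{eq:asym}
\bar H(\bm a)\simeq\frac{\mu^d}{\sqrt{\det R}}B^{1/\mu-1}p^{d/\mu}\exp\Bigl\{-\frac{Q(\bm a)-\|\bm a\|^2/\mu}2\Bigr\}.
\end{align}
The last factor is at most $1$. It equals $1$ for the multiple of $\bm v$ that meets the first condition in \eqref{eq:near}, and this multiple also meets the second. This gives the lower bound in (ii).

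Now let $\bm a\in[-\infty,\infty)^d$ be the thresholds of a maximizer, and let $\bm z=\bm a_+$. Then $\|\bm z\|^2\simeq2dL$. The event $\bm Z>\bm a$ implies $\bm z^\top\bm Z\ge\|\bm z\|^2$, so
\begin{align}\label{eq:chernoff}
\bar H(\bm a)\le\exp\{-\|\bm z\|^4/(2\bm z^\top R\bm z)\}.
\end{align}
Comparison with the lower bound shows that $\bm z^\top R\bm z/\|\bm z\|^2\to\mu$. As $\mu$ is simple and $\bm z\ge\bm0$, we get $\bm z/\|\bm z\|\to\bm v$. Thus $\bm a=\bm z$ eventually, and every selection of maximizers satisfies \eqref{eq:near}. This proves the limit in (i) and, by \eqref{eq:asym}, the upper bound in (ii).

Suppose that there are two maximizers $\bm u\ne\bm u'$ along a sequence of levels $p\to0$. Let $\bm a(s)$ be the thresholds of $\bm u^{1-s}(\bm u')^s$ for $s\in[0,1]$. They satisfy \eqref{eq:near} uniformly in $s$. Each $\log\bar\Phi(a_j(s))$ is affine in $s$ and their sum is constant. With dots denoting derivatives in $s$, we therefore have $\dot{\bm a}\ne\bm0$ and
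\begin{align*}
\ddot a_j=-\frac{h'(a_j)}{h(a_j)}\dot a_j^2,\qquad\sum_{j=1}^dh(a_j)\dot a_j=0.
\end{align*}
The second relation gives $\bm v^\top\dot{\bm a}=o(\|\dot{\bm a}\|)$. Let $\mu_2<\mu$ be the second largest eigenvalue of $R$. By \eqref{eq:mills},
\begin{align*}
\frac{\mathrm d^2}{\mathrm ds^2}\log\bar H(\bm a(s))=-Q(\dot{\bm a})+\frac{\|\dot{\bm a}\|^2}{\mu}+o(\|\dot{\bm a}\|^2)
\le-\Bigl\{\frac1{\mu_2}-\frac1\mu+o(1)\Bigr\}\|\dot{\bm a}\|^2.
\end{align*}
For small $p$ this is negative on $[0,1]$, so the value at $s=1/2$ exceeds $\log\Pi^\ast(p)$. This contradiction proves uniqueness.

\medskip\noindent
(iii) If the row sums are equal, then $\bone_d$ is an eigenvector that is not orthogonal to $\bm v$. Hence $\bm v=\bone_d/\sqrt d$, and \eqref{eq:asym} applies on the diagonal. Otherwise $\bone_d^\top R\bone_d<d\mu$, and \eqref{eq:chernoff}, applied on the diagonal, gives $\liminf_{p\downarrow0}\log C(p\bone_d)/\log p\ge d^2/(\bone_d^\top R\bone_d)>d/\mu$.

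\medskip\noindent
(iv) By (i) and Theorem~\ref{thm:gauss}, $\bm\gamma$ is positive and polygonal with sum $d$. Conversely, let $\bm\gamma$ be such a vector. We first find a symmetric irreducible non-negative matrix $(m_{jk})$ with zero diagonal and row sums $\gamma_j$.

If $\gamma_i=\sum_{j\ne i}\gamma_j$ for some $i$, take $m_{ij}=m_{ji}=\gamma_j$ for $j\ne i$ and all other entries zero. Otherwise choose $\epsilon>0$ such that $\bm\gamma-(d-1)\epsilon\bone_d$ is still positive and polygonal. Divide a circle into consecutive arcs of these lengths; none of them exceeds a half-circle. For $j\ne k$, let $m_{jk}$ be $\epsilon$ plus the length of the set of points of arc $j$ whose antipode lies in arc $k$. This matrix has the required properties.

Now put $r_{jk}=m_{jk}/(2\sqrt{\gamma_j\gamma_k})$ for $j\ne k$, and $r_{jj}=1$. The off-diagonal part of $R$ is non-negative and irreducible, and it has the positive eigenvector $\sqrt{\bm\gamma}$ with eigenvalue $1/2$. Its spectral radius is therefore $1/2$. Hence $R$ is positive definite and $\bm v=\sqrt{\bm\gamma/d}$, so (i) gives the exponents $\bm\gamma$.
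\end{proof}

\end{document}
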